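\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Risk{\mathcal R}
\def\hRisk{\widehat{\mathcal R}_n}
\def\D{\mathsf D}
\def\vt{\vartheta}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\sign{\operatorname{sign}}

\title{Gradient Noise Suppresses the Overfitting Regime\\ of Large Two-Layer Sigmoidal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an overparametrized network overfits depends on the algorithm that trains it. For large two-layer networks trained by gradient flow, Montanari and Urbani predicted that good generalization is transient: the second layer grows slowly until the network fits the label noise. We prove that the sampling noise of multi-pass stochastic gradient descent blocks this growth, with no penalty and no injected noise.

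We consider $n$ Gaussian inputs in dimension $d$, noisy labels, square loss, and $m$ unit-norm neurons with a sigmoidal activation such as $\tanh$. Let $\eta$ be the step size in mean field units, $B$ the batch size, and $\vt=\eta d/B\le 1$. We assume that $m$, $B$, $1/\vt$ and $\log n$ are at most a small power of $d$, and that the initial second-layer weights are at most $\vt^{-1/2}$. Up to logarithms and an arbitrarily small power of $1/\vt$, we show that if $\eta n\gg B$, then with high probability, throughout the first $\exp(d^{1/3})$ iterations:
$(i)$~the average size of the second-layer weights is at most $\vt^{-1/2}$;
$(ii)$~the root mean square train and test errors differ by at most $\sqrt{B/(\eta n)}$.
The dependence on the width is polylogarithmic.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A neural network with more parameters than samples can usually fit its training labels, noise included. Practitioners have two ways to influence the outcome without changing the objective. They can stop early, or they can run stochastic gradient descent (SGD) with large steps and small batches \cite{Kes17,AVPF23}.

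Theory explains the first much better than the second. Generalization bounds based on algorithmic stability deteriorate with the number of iterations \cite{HRS16,LJY22}. Guarantees that are uniform in time typically use a confining penalty, often together with added Gaussian noise \cite{FR21,GNS26}. The slow drift that noise induces has been computed near a manifold of minimizers \cite{BGVV20,LWA22}. Closest in spirit to the present work, Wu and Su \cite{WS23} and Qiao et al.\ \cite{Qia24} show that minima which are linearly stable at a given step size have small complexity. These results constrain the points to which training can converge. They do not control a trajectory that keeps fluctuating at positive loss.

We control such trajectories in the model of Montanari and Urbani \cite{MU25}. The network is
\begin{equation}\label{eq:net}
f(x;\theta)=\frac1m\sum_{j=1}^m a_j\,\sigma(\<w_j,x\>),\qquad \theta=(a,W),\quad a_j\in\R,\quad w_j\in\mathbb S^{d-1}.
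\end{equation}
Given i.i.d.\ data $(x_i,y_i)_{i\le n}$, its train and test errors are
\[
\hRisk(\theta)=\frac1{2n}\sum_{i=1}^n\big(y_i-f(x_i;\theta)\big)^2,\qquad
\Risk(\theta)=\frac12\E\big(y-f(x;\theta)\big)^2 .
\]
The complexity of the network is measured by $\|a\|_1/m$. To fit the noise, this quantity has to reach order $\sqrt{n/d}$ \cite{Bar96}.

Montanari and Urbani study gradient flow (GF) by dynamical mean field theory, sending $n,d\to\infty$ and then $m\to\infty$ with $\alpha=n/(md)$ fixed. They predict that a network with small initial weights learns in time of order one. Its complexity then grows, reaching order $\sqrt m$ at times of order $m$, where it overfits. They also prove that GF cannot overfit before time $(n/d)^{1/4}$. Later work has examined overfitting in quadratic networks \cite{MBB26} and the loss of learned features \cite{INI26}. High-dimensional limits have also been derived for multi-pass SGD and its diffusion approximation, on time intervals that stay fixed as $d\to\infty$ \cite{FW26,NI26}.

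We replace GF by multi-pass SGD. At iteration $t$, draw a batch $I_t$ of $B$ indices uniformly from $[n]$, with replacement and independently of the past. With residuals $r_i=y_i-f(x_i;\theta(t))$, update
\begin{equation}\label{eq:sgd}
a_j^+=a_j+\frac\eta B\sum_{i\in I_t}r_i\,\sigma(\<w_j,x_i\>),\qquad
w_j^+=\frac{w_j+k_j}{\|w_j+k_j\|},\qquad
k_j=\frac{\eta a_j}{B}\sum_{i\in I_t}r_i\,\sigma'(\<w_j,x_i\>)\,x_i .
\end{equation}
(If $w_j+k_j=0$, keep $w_j$.) This is a gradient step of size $m\eta$ on the batch loss, followed by normalization of the first layer. Iteration $t$ corresponds to time $\eta t$ of the mean field flow $\dot\theta=-m\nabla\hRisk$. The strength of the sampling noise is set by the \emph{temperature}
\[
\vt:=\frac{\eta d}{B}.
\]
A small temperature has little effect on times of order one. The growth that leads to overfitting is slow, however, so a weak perturbation may compete with it. This raises three questions.
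\begin{itemize}
\item[{\sf Q1.}] Does SGD enter the overfitting regime predicted for GF?
\item[{\sf Q2.}] How do the step size and batch size control the generalization error at long times?
\item[{\sf Q3.}] Can the noise be strong enough to prevent overfitting, yet weak enough to allow learning?
\end{itemize}
Section~\ref{sec:main} states the results and outlines the proof. Section~\ref{sec:disc} returns to these questions. The appendices contain complete proofs.

\section{Main results}\label{sec:main}

We make two assumptions, with constants $L\ge1$ and $\tau>0$.
\begin{itemize}
\item[{\sf A1.}] The input is $x\sim{\sf N}(0,I_d)$. The label has sub-Gaussian norm at most $L$ and is noisy: $\E\,{\rm Var}(y|x)=\tau^2$.
\item[{\sf A2.}] The activation is $C^2$, with $|\sigma|,|\sigma'|,|\sigma''|\le L$ and $\sigma'(z)\ge L^{-1}e^{-L|z|}$. It is centered: $\E\sigma(G)=0$ for $G\sim{\sf N}(0,1)$.
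\end{itemize}
Assumption {\sf A1} imposes no structure on the regression function. It covers pure noise, multi-index models with a Lipschitz link and Gaussian noise, and randomly flipped binary labels. The Bayes error is $\tau^2/2$. Assumption {\sf A2} holds for $\tanh$, $\arctan$ and the centered logistic function.

\begin{theorem}\label{thm:main}
There is a numerical constant $c_0>0$ with the following property. Assume {\sf A1} and {\sf A2}, and fix $\delta\in(0,1/3]$. For suitable constants $K,C$ depending only on $L,\tau,\delta$, set
\[
\Lambda:=K\,\vt^{-1/2-\delta}\log^3(em),
\]
and suppose that
\[
\vt\le1,\qquad \max\{m,\,B,\,\vt^{-1},\,\log n\}\le d^{c_0},\qquad n\ge C\Lambda^2d .
\]
Run SGD \eqref{eq:sgd} from any initialization with $\|a(0)\|_\infty\le\vt^{-1/2}$. Then, with probability at least $1-C/d$ over the data and the batches, simultaneously for all $t\le\exp(d^{1/3})$,
\begin{align}
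\frac{\|a(t)\|_1}{m}&\le\Lambda,\label{eq:complexity}\\
\Big|\sqrt{\Risk(\theta(t))}-\sqrt{\hRisk(\theta(t))}\Big|&\le C\,\sqrt{\frac{B}{\eta n}}\;\vt^{-\delta}\log^3(em)\log^3(n/d).\label{eq:gap}
\end{align}
\end{theorem}

\begin{remark}
The initialization may depend on the data, and it need not be symmetric across neurons. At constant temperature, \eqref{eq:gap} is $\sqrt{d/n}$ up to logarithms. This is the uniform convergence rate of a single neuron, and it holds even when $md\gg n$.
\end{remark}

The restriction $m\le d^{c_0}$ keeps every individual update small. It can be traded for a loose cap on the second-layer weights.

\begin{theorem}\label{thm:wide}
Let $\vt^{-1/2}\le M\le d^{c_0}$, and truncate each $a_j$ to $[-M,M]$ after every update. Then Theorem~\ref{thm:main} holds for all widths $m\le\exp(d^{1/3})$, with $\log(em)$ replaced by $\log(eM)$.
\end{theorem}

The cap $M$ can be far above the level $\sqrt{n/d}$ at which norm-based bounds become vacuous.

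\subsection{Training at a fixed overparametrization ratio}

We now specialize to the scaling of \cite{MU25}, with no cap. The next statement holds along every sequence with $m\le d^{c_0}$. It therefore also holds when $m\to\infty$ is taken after $n,d\to\infty$.

\begin{corollary}\label{cor:prop}
Assume {\sf A1} and {\sf A2}, with $L,\tau,\sigma$ fixed. Let $d,m\to\infty$ with $m,B\le d^{c_0}$ and $n/(md)\to\alpha\in(0,\infty)$. Let $\vt=m^{-\beta}$ for a fixed $\beta\in[0,1)$, let $\|a(0)\|_\infty\le\vt^{-1/2}$, and let $N\le\exp(d^{1/3})$. The following hold in probability.
\begin{itemize}
\item[$(a)$] The network does not overfit:
\[
\max_{t\le N}\frac{\|a(t)\|_1/m}{\sqrt m}\to0,\qquad
\max_{t\le N}\Big|\sqrt{\Risk(\theta(t))}-\sqrt{\hRisk(\theta(t))}\Big|\to0 .
\]
In particular, $\min_{t\le N}\hRisk(\theta(t))\ge\tau^2/2-o(1)$.
\item[$(b)$] If $\vt\eta N\to\infty$, then $N^{-1}\sum_{t<N}\hRisk(\theta(t))\le\E y^2/2+o(1)$.
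\item[$(c)$] Let $y=\sigma(\<u,x\>)+\eps$, with $\|u\|=1$ and independent $\eps\sim{\sf N}(0,\tau^2)$. Take $a_j(0)=1$ and independent uniform $w_j(0)$. If $\beta>0$ and $\eta N\to\infty$, then the iterate with the smallest \emph{train} error among the first $N$ has \emph{test} error converging to $\tau^2/2$.
\end{itemize}
\end{corollary}

Part $(b)$ shows that the algorithm does not avoid overfitting by diverging. Part $(c)$ needs neither a validation set nor a tuned stopping time.

\subsection{Technique}

Write $\<\cdot,\cdot\>_n$ and $\|\cdot\|_n$ for the inner product and norm under the empirical distribution. The proof establishes a negative feedback between the two layers, in three steps.

\medskip\noindent\emph{Step 1: Large outputs shrink the second layer.}
Per unit time, the mean change of $\|a\|_2^2/m$ is, to leading order,
\begin{equation}\label{eq:euler}
2\<r,f\>_n=\|y\|_n^2-\|r\|_n^2-\|f\|_n^2 .
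\end{equation}
This is negative once $\|f\|_n>\|y\|_n$. The same effect drives the catapult mechanism for large steps \cite{Lew20}.

\medskip\noindent\emph{Step 2: A large second layer forces large outputs.}
A network that fits noise has large weights and outputs of order one, so its neurons must nearly cancel. Sampling noise works against this cancellation. Since $\sigma'>0$, a sample $i$ pushes all the vectors $\sign(a_j)w_j$ in the same direction $r_ix_i$. To measure the resulting alignment, we subtract from $w_j$ its response to the full-batch gradient, and call the remainder $\xi_j$. When $|a_j|$ is large compared with $1/\vt$, we prove an inequality of the form
\begin{equation}\label{eq:align}
\sign(a_j)\,a_l\,\<\xi_j,w_l\>\ \ge\ \frac{\kappa}{4L^2}\,\frac{|a_j|\,a_l^2}{a_j^2+a_l^2}-2\qquad\text{for every neuron }l,
\end{equation}
with $\kappa=\Lambda^{-o(1)}$. We apply it also to auxiliary `probe' neurons, which follow SGD but do not contribute to $f$. Averaging over $l$ gives a lower bound on $\|f\|_n$.

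\medskip\noindent\emph{Step 3: Each scale of weights is controlled separately.}
Over long times, $\|a\|_2$ might be carried by a few neurons. Steps 1 and 2 alone would not stop these from passing their weight on to the others. We therefore split the network according to the size of $|a_j|$. By \eqref{eq:align}, the different parts cannot have a substantial negative correlation. The feedback then acts on each part by itself, and summing over $O(\log m)$ scales gives \eqref{eq:complexity}.

\medskip
The drift computations use the second-order correction familiar from online SGD in high dimension \cite{SS95,BGJ22}. We do not solve or approximate the dynamics. We prove drift inequalities that hold uniformly over a region of parameter space, conditionally on the data, so the reuse of samples causes no difficulty.

\section{Discussion}\label{sec:disc}

\noindent{\bf The limits of small noise and long time.}
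On {\sf Q1}: at any temperature $\vt=m^{-\beta}$ with $0\le\beta<1$, SGD stays out of the overfitting regime for $\exp(d^{1/3})$ iterations. This is far beyond the time of order $m$ predicted for GF. Wherever that prediction is correct, GF fails to describe SGD at long times, even for temperatures that vanish as $m\to\infty$.

\medskip\noindent{\bf The role of the epoch.}
On {\sf Q2}: the parameter in \eqref{eq:gap} is $\eta n/B$, the mean field time that elapses in one pass over the data. Up to the stated losses, overfitting is excluded when this time is large. The SGD experiments of \cite{MU25} use $m\eta=0.1$, $B=100$ and $d=200$, so that $\vt=0.2/m$. They lie at the endpoint $\beta=1$, and they do overfit. This suggests that the range $\beta<1$ cannot be enlarged. We do not prove a matching lower bound.

\medskip\noindent{\bf A window for learning.}
On {\sf Q3}: in the setting of Corollary~\ref{cor:prop}$(c)$, every exponent $0<\beta<1$ allows SGD to reach the Bayes error and prevents it from overfitting. The corresponding window of temperatures, roughly $d/n\ll\vt\ll1$, widens as the number of samples per dimension grows.

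\medskip\noindent{\bf Limitations.}
We show that the test error follows the train error, but not that every late iterate has small error. The proof uses label noise to keep the gradient noise from vanishing, and it uses monotonicity of $\sigma$ in Step 2. It also relies on the normalization of the first layer. Without it, growth of $\|w_j\|$ could lower the effective temperature.

\begin{thebibliography}{BGVV20}\small
\bibitem[AVPF23]{AVPF23} M.~Andriushchenko, A.~Varre, L.~Pillaud-Vivien, N.~Flammarion, \emph{SGD with large step sizes learns sparse features}, ICML, 2023.
\bibitem[Bar96]{Bar96} P.~Bartlett, \emph{For valid generalization the size of the weights is more important than the size of the network}, NIPS, 1996.
\bibitem[BGJ22]{BGJ22} G.~Ben Arous, R.~Gheissari, A.~Jagannath, \emph{High-dimensional limit theorems for SGD: Effective dynamics and critical scaling}, NeurIPS, 2022.
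\bibitem[BGVV20]{BGVV20} G.~Blanc, N.~Gupta, G.~Valiant, P.~Valiant, \emph{Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process}, COLT, 2020.
\bibitem[Bou02]{Bou02} O.~Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C.~R.~Math.\ 334, 2002.
\bibitem[FR21]{FR21} T.~Farghly, P.~Rebeschini, \emph{Time-independent generalization bounds for SGLD in non-convex settings}, NeurIPS, 2021.
\bibitem[FW26]{FW26} Z.~Fan, L.~Wang, \emph{High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models}, arXiv:2601.21093.
\bibitem[GNS26]{GNS26} A.~Guillin, B.~Nectoux, P.~Stos, \emph{Uniform-in-time concentration in two-layer neural networks via transportation inequalities}, arXiv:2603.01842.
\bibitem[Haj82]{Haj82} B.~Hajek, \emph{Hitting-time and occupation-time bounds implied by drift analysis with applications}, Adv.\ Appl.\ Probab.\ 14, 1982.
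\bibitem[HRS16]{HRS16} M.~Hardt, B.~Recht, Y.~Singer, \emph{Train faster, generalize better: Stability of stochastic gradient descent}, ICML, 2016.
\bibitem[INI26]{INI26} S.~Imai, S.~Nishiyama, M.~Imaizumi, \emph{Dichotomy of feature learning and unlearning: Fast-slow analysis on neural networks with stochastic gradient descent}, arXiv:2602.07378.
\bibitem[Kes17]{Kes17} N.~S.~Keskar, D.~Mudigere, J.~Nocedal, M.~Smelyanskiy, P.~T.~P.~Tang, \emph{On large-batch training for deep learning: Generalization gap and sharp minima}, ICLR, 2017.
\bibitem[Lew20]{Lew20} A.~Lewkowycz, Y.~Bahri, E.~Dyer, J.~Sohl-Dickstein, G.~Gur-Ari, \emph{The large learning rate phase of deep learning: the catapult mechanism}, arXiv:2003.02218.
\bibitem[LJY22]{LJY22} Y.~Lei, R.~Jin, Y.~Ying, \emph{Stability and generalization analysis of gradient methods for shallow neural networks}, NeurIPS, 2022.
\bibitem[LWA22]{LWA22} Z.~Li, T.~Wang, S.~Arora, \emph{What happens after SGD reaches zero loss? A mathematical framework}, ICLR, 2022.
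\bibitem[Mau16]{Mau16} A.~Maurer, \emph{A vector-contraction inequality for Rademacher complexities}, ALT, 2016.
\bibitem[MBB26]{MBB26} S.~Martin, G.~Biroli, F.~Bach, \emph{High-dimensional analysis of gradient flow for extensive-width quadratic neural networks}, arXiv:2601.10483.
\bibitem[MU25]{MU25} A.~Montanari, P.~Urbani, \emph{Dynamical decoupling of generalization and overfitting in large two-layer networks}, arXiv:2502.21269.
\bibitem[NI26]{NI26} S.~Nishiyama, M.~Imaizumi, \emph{High-dimensional limit of stochastic gradient flow via dynamical mean-field theory}, arXiv:2602.06320.
\bibitem[Qia24]{Qia24} D.~Qiao, K.~Zhang, E.~Singh, D.~Soudry, Y.-X.~Wang, \emph{Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes}, NeurIPS, 2024.
\bibitem[RV08]{RV08} M.~Rudelson, R.~Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm.\ Pure Appl.\ Math.\ 61, 2008.
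\bibitem[SS95]{SS95} D.~Saad, S.~Solla, \emph{On-line learning in soft committee machines}, Phys.\ Rev.\ E 52, 1995.
\bibitem[SST10]{SST10} N.~Srebro, K.~Sridharan, A.~Tewari, \emph{Smoothness, low noise and fast rates}, NIPS, 2010.
\bibitem[VW96]{VW96} A.~van der Vaart, J.~Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem[WS23]{WS23} L.~Wu, W.~J.~Su, \emph{The implicit regularization of dynamical stability in stochastic gradient descent}, ICML, 2023.
\end{thebibliography}

\appendix

\section{Estimates on the data}\label{app:data}

In the appendices, $C$ and $c$ denote positive constants that depend only on $L,\tau$ and may change between occurrences. We write $\sigma_w(x)=\sigma(\<w,x\>)$ and $\eps=y-\E[y|x]$. The matrix $X$ has rows $x_i$.

\begin{lemma}\label{lem:data}
Let $n\ge3d$ and $\log n\le\sqrt d$. With probability at least $1-C/d$, the following hold.
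\begin{itemize}
\item[$(a)$] For all $i$, $d/2\le\|x_i\|^2\le2d$ and $|y_i|\le C\sqrt{\log n}$. The empirical means of $y^4$, $y^2$, $\eps^2$ and $\eps y$ are within $C\sqrt{d/n}$ of their expectations.
\item[$(b)$] $\|X\|_{\rm op}\le C\sqrt n$. For all $\|w\|\le1$ and $Z\ge1$,
\[
\frac1n\sum_i\<w,x_i\>^2\,\mathbf 1\{|\<w,x_i\>|>Z\}\le C\Big(\frac dn+e^{-Z^2/C}\Big).
\]
\item[$(c)$] Uniformly over $\|w\|,\|w'\|\le2$, the empirical means of $\sigma_w\sigma_{w'}$, $y\sigma_w$ and $\eps\sigma_w$ are within $C\sqrt{d/n}$ of their expectations.
\item[$(d)$] Every network \eqref{eq:net}, of any width, satisfies
\[
\big|\,\|f\|_n-\|f\|_{L^2}\big|\le C\,\frac{\|a\|_1}{m}\sqrt{\frac dn}\,\log^3(n/d).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part $(a)$ follows from sub-Gaussian and chi-square tail bounds and from Chebyshev's inequality.

\medskip\noindent{\bf Part $(b)$.}
For a set $I$ of rows, $\|X_I\|_{\rm op}\le\sqrt d+\sqrt{|I|}+z$ with probability at least $1-e^{-z^2/2}$. By a union bound, with probability at least $1-Ce^{-d}$,
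\[
\|X_I\|_{\rm op}^2\le C_1\big(d+|I|\log(en/|I|)\big)\quad\text{for all nonempty }I .
\]
The choice $I=[n]$ gives the first claim. Next take $I=\{i:|\<w,x_i\>|>Z\}$, put $p=|I|/n$, and let $\mu$ be the quantity to be bounded. Then
\[
pZ^2\le\mu\le C_1\big(d/n+p\log(e/p)\big).
\]
If $C_1\log(e/p)\le Z^2/2$, this gives $\mu\le2C_1d/n$. Otherwise $p\le e^{1-Z^2/(2C_1)}$, and we use $p\log(e/p)\le2\sqrt p$.

\medskip\noindent{\bf Part $(c)$.}
We use the vector contraction inequality \cite{Mau16}. If each $F_i$ is $L_i$-Lipschitz and the $e_i,e_{ik}$ are independent random signs, then over any set of arrays $z=(z_{ik})$,
\[
\E\sup_z\sum_ie_iF_i(z_i)\le\sqrt2\,\E\sup_z\sum_{i,k}e_{ik}L_iz_{ik}.
\]
Here $z_i=(\<w,x_i\>,\<w',x_i\>)$ and $L_i=C(1+|y_i|+|\eps_i|)$. After symmetrization, the expected supremum of the deviation is at most
\[
\frac Cn\,\E\Big\|\sum_ie_iL_ix_i\Big\|+\frac C{\sqrt n}\le C\sqrt{\frac dn}.
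\]
The variance of the supremum is at most $C/n$ by the Efron--Stein inequality. Chebyshev's inequality completes this part.

\medskip\noindent{\bf Part $(d)$.}
This is an optimistic rate in the sense of \cite{SST10}. We adapt the argument of \cite{RV08} to obtain $\log(n/d)$ in place of $\log n$. Put $q=\log(n/d)>1$ and $\Delta=q^3\sqrt{d/n}$. By homogeneity it suffices to treat the symmetric convex hull $\mathcal F$ of $\{\sigma_w:\|w\|=1\}$. Let $\|\cdot\|_{n,p}$ be the empirical $L^p$ norm.

Since $\sigma$ is increasing, $\{\sigma_w\}$ is a VC-subgraph class of index at most $d+2$. For every sample, it therefore has a $\gamma$-net in $\|\cdot\|_{n,2q}$ of log-cardinality at most $Cqd\log(C/\gamma)$ \cite[Theorem 2.6.7]{VW96}. By random sampling and Hoeffding's inequality, each $f\in\mathcal F$ is within $\gamma$, in the same norm, of an average of $\lceil Cq/\gamma^2\rceil$ functions $\pm\sigma_w$. Hence
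\begin{equation}\label{eq:entropy}
\log\mathcal N(\mathcal F,\|\cdot\|_{n,2q},\gamma)\le Cq^2d\,\gamma^{-2}\log(C/\gamma),\qquad 0<\gamma\le2L .
\end{equation}

For $R\ge\Delta$, define
\[
\mathcal F_R=\{f\in\mathcal F:\|f\|_{L^2}\le R\},\qquad Z_R=\sup_{f\in\mathcal F_R}\big|\|f\|_n^2-\|f\|_{L^2}^2\big| .
\]
For $f,g\in\mathcal F_R$, H\"older's inequality and $R^{-1/q}\le e$ give
\[
\|f^2-g^2\|_n\le(2L)^{1/q}\|f+g\|_n^{1-1/q}\|f-g\|_{n,2q}\le C\sqrt{R^2+Z_R}\;\|f-g\|_{n,2q}.
\]
Apply symmetrization and Dudley's entropy integral, using \eqref{eq:entropy} and truncating the integral at $\gamma=\sqrt{d/n}$. This yields $\E Z_R\le C\Delta\sqrt{R^2+\E Z_R}$, and so $\E Z_R\le C\Delta R$.

The functions $f^2$ are bounded by $L^2$ and have variance at most $L^2R^2$. By Talagrand's inequality \cite{Bou02},
\[
Z_R\le2\E Z_R+CR\sqrt{z/n}+Cz/n
\]
with probability at least $1-e^{-z}$. Take $z=qd$, and take a union bound over the $O(q)$ dyadic multiples $R$ of $\Delta$ needed to cover $\mathcal F$. We obtain
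\[
\big|\|f\|_n^2-\|f\|_{L^2}^2\big|\le C\Delta(\|f\|_{L^2}+\Delta)\quad\text{for all }f\in\mathcal F,
\]
which implies $(d)$.
\end{proof}

From now on the data are fixed and satisfy Lemma~\ref{lem:data}. The next lemma shows that gradient noise persists as long as the complexity is below the level needed to fit the labels.

\begin{lemma}\label{lem:floor}
Let $\Lambda\ge C$ and $n\ge C\Lambda^2d$, and put $\kappa=\exp(-C\sqrt{\log\Lambda})$, with $C$ sufficiently large. Consider a network with $\|a\|_1/m\le\Lambda$, and write $\rho=\|r\|_n$. Then $\rho\ge\tau/2$, and for all unit vectors $w,w'$,
\[
\kappa\rho^2\le\frac1n\sum_ir_i^2\,\sigma'(\<w,x_i\>)\,\sigma'(\<w',x_i\>)\,\frac{\|x_i\|^2}{d}\le2L^2\rho^2 .
\]
\end{lemma}

\begin{proof}
We have $\E\eps y=\E\eps^2=\tau^2$ and $\E\eps\sigma_w=0$. Lemma~\ref{lem:data}$(a),(c)$ therefore gives
\[
\<r,\eps\>_n\ge\tau^2-C\Lambda\sqrt{d/n},\qquad \|\eps\|_n^2\le\tau^2+C\sqrt{d/n}.
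\]
By Cauchy--Schwarz, $\rho\ge\tau/2$. The upper bound in the statement is immediate.

For the lower bound, let $I$ be the set of samples with $\max(|\<w,x_i\>|,|\<w',x_i\>|)>Z$. Take $Z$ to be a large constant times $\sqrt{\log\Lambda}$. Lemma~\ref{lem:data}$(b)$ gives $p:=|I|/n\le C(d/n+\Lambda^{-3})$. Since $|f|\le L\Lambda$,
\[
\frac1n\sum_{i\in I}r_i^2\le C\sqrt p+2L^2\Lambda^2p\le\frac{\tau^2}8\le\frac{\rho^2}2 .
\]
By {\sf A2}, the samples outside $I$ contribute at least $L^{-2}e^{-2LZ}\rho^2/4\ge\kappa\rho^2$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:wide}}\label{app:main}

\subsection{An invariant region}

Let $\ell=\log(em)$ and let $\kappa$ be as in Lemma~\ref{lem:floor}. Set
\[
b=\frac{K_1}{\kappa\vt},\qquad H=\frac{K_2\ell}{\kappa^2},\qquad s_0=\frac{K_2b}{\kappa}.
\]
The constants $K_1,K_2\ge2$ will be chosen large depending only on $L,\tau$. The constant $K$ in $\Lambda$ is chosen last. The constants $C,c$ do not depend on $K$, $K_1$ or $K_2$.

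Let $\mathcal S=\{s_0,8s_0,8^2s_0,\dots,s_*\}$, where $s_*$ is the first term that is at least $4Hm$. Since $H/s_0\le\ell$, we have $|\mathcal S|\le C\ell$.

\medskip\noindent{\bf Probes.}
For each $s\in\mathcal S$ we add a probe neuron. Its second-layer weight is frozen at $s$. Its first-layer weight follows \eqref{eq:sgd}, with the same batches and residuals as the network. It does not contribute to $f$, so it has no effect on training. Each probe starts at a unit vector whose inner product with every $w_l(0)$, $l\le m$, is at most $d^{-1/4}$ in absolute value. For large $d$, a random unit vector has this property with positive probability.

Below, $j$ ranges over both the neurons and the probes unless stated otherwise. The vector $a$ always consists of the $m$ actual weights.

\medskip\noindent{\bf Removing the mean gradient.}
At each iteration define
\begin{gather*}
g_j=\frac1n\sum_ir_i\sigma'(\<w_j,x_i\>)x_i,\qquad
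Q_{jl}=\frac1n\sum_ir_i^2\sigma'(\<w_j,x_i\>)\sigma'(\<w_l,x_i\>)\frac{\|x_i\|^2}d,\\
\Gamma_j=a_j\<g_j,w_j\>+\tfrac12\vt a_j^2Q_{jj}.
\end{gather*}
Lemma~\ref{lem:data}$(b)$ gives $\|g_j\|\le C\rho$. Let $\widehat\Gamma_j=\Gamma_j$ if $|a_j|\ge b$, and $\widehat\Gamma_j=\kappa\vt\rho^2b^2$ otherwise. Define vectors $p_j$ and $\xi_j$ by
\[
p_j(0)=0,\qquad p_j^+=p_j+\eta\big(a_jg_j-\widehat\Gamma_jp_j\big),\qquad \xi_j=w_j-p_j .
\]
The vector $p_j^+$ is determined before the next batch is drawn.

\medskip\noindent{\bf Constraints.}
Fix a smooth, odd, nondecreasing function $\zeta$ that vanishes on $[-1,1]$ and equals one on $[2,\infty)$. We track three families of processes:
\begin{align*}
V_j&=2\big(1+a_j^2/b^2\big)\|p_j\|^2,\\
Y_{jl}&=\zeta(a_j/b)\big(P_{jl}-a_l\<\xi_j,w_l\>\big),\qquad
P_{jl}=\frac{\kappa}{4L^2}\,\frac{a_ja_l^2}{a_j^2+a_l^2},\qquad l\le m,\\
G_s&=\frac1{Hm}\sum_{l=1}^m\frac{s\,a_l^2}{s^2+a_l^2},\qquad s\in\mathcal S .
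\end{align*}
Here $Y_{jl}=0$ whenever $|a_j|\le b$. Let $T$ be the first iteration at which one of the $V_j$, $Y_{jl}$, $G_s$ is at least $2$.

All of them start at or below $1$, for large $d$. Indeed $V_j(0)=0$. Since $a_l(0)^2\le1/\vt\le b\le s_0$, we have $G_s(0)\le1$, and $Y_{jl}(0)=0$ for $j\le m$. For a probe, $Y_{jl}(0)\le1/4+\vt^{-1/2}d^{-1/4}\le1$.

\begin{lemma}\label{lem:region}
If $K$ is large enough, then for $t<T$ we have $\|p_j\|\le1$ and $|a_j|\|p_j\|\le b$ for all $j$, and
\[
\|a\|_\infty\le s_*,\qquad \frac1m\sum_{l\le m}|a_l|\,\mathbf 1\{|a_l|>s_0\}\le CH\ell,\qquad \frac{\|a\|_1}m\le\Lambda .
\]
\end{lemma}

\begin{proof}
The bounds on $p_j$ follow from $V_j<2$. If some $|a_l|>s_*$, then $G_{s_*}>s_*/(2Hm)\ge2$, which is excluded.

If $s/8<|a_l|\le s$, then $|a_l|\le16sa_l^2/(s^2+a_l^2)$. Summing over $s\in\mathcal S$ bounds the contribution of the weights above $s_0$ by $32H|\mathcal S|\le CH\ell$.

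The remaining weights satisfy $m^{-1}\sum_la_l^2\mathbf 1\{|a_l|\le s_0\}\le4s_0H$, because $G_{s_0}<2$. Therefore
\[
\frac{\|a\|_1}m\le2\sqrt{s_0H}+CH\ell\le CK_1K_2\,\kappa^{-2}\ell^2\vt^{-1/2}.
\]
Now $\kappa^{-2}\le C_\delta\Lambda^\delta$. Also $\Lambda^{1-\delta}\ge K^{2/3}\ell^2\vt^{-1/2}$, because $\delta\le1/3$. So the right-hand side is at most $\Lambda$ when $K$ is large.
\end{proof}

In particular, Lemma~\ref{lem:floor} applies at every iteration $t<T$.

\subsection{Drifts}

We write $A=O^*(A')$ if $|A|\le C'd^{\nu c_0}A'$, where $\nu$ is a numerical constant and $C'$ depends only on $L,\tau,\delta$. Only finitely many exponents $\nu$ occur, and we choose $c_0$ so that $\nu c_0\le1/100$ for all of them. We may assume that $d$ is large, since otherwise the theorem is vacuous.

For $t<T$, the quantities $\Lambda$, $\kappa^{-1}$, $b$, $H$, $s_*$, $|a_j|$, $|r_i|$, $\eta d$ and $(\eta d)^{-1}$ are all $O^*(1)$. Let $\E_t$ denote expectation over the next batch. Call a real process $Z$ \emph{regular, with drift $\D Z$}, if for $t<T$
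\begin{equation}\label{eq:regular}
|Z^+-Z|=O^*(d^{-1/2}),\qquad \E_t(Z^+-Z)^2=O^*(d^{-2}),\qquad \E_t(Z^+-Z)=\eta\,\D Z+O^*(d^{-2}).
\end{equation}
Consider a function of boundedly many regular processes, whose first two derivatives are $O^*(1)$ in a unit neighborhood of the current value. By Taylor's formula it is regular, and its drift is given by the ordinary chain rule. Averages of regular processes are also regular.

\begin{lemma}\label{lem:drift}
The processes $a_j$, $\|p_j\|^2$, $\<w_j,w_l\>$ and $\<\xi_j,w_l\>$ are regular. For $j\le m$ we have $\D a_j=\<r,\sigma_{w_j}\>_n$, and for probes $\D a_j=0$. In both cases $|\D a_j|\le L\rho$. Moreover,
\begin{align}
\D\|p_j\|^2&=2a_j\<g_j,p_j\>-2\widehat\Gamma_j\|p_j\|^2,\label{eq:dp}\\
\D\<w_j,w_l\>&=a_j\<g_j,w_l\>+a_l\<g_l,w_j\>+\vt a_ja_lQ_{jl}-(\Gamma_j+\Gamma_l)\<w_j,w_l\>.\label{eq:dw}
\end{align}
If $|a_j|\ge b$, then
\begin{equation}\label{eq:dxi}
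\D\<\xi_j,w_l\>=a_l\<g_l,\xi_j\>+\vt a_ja_lQ_{jl}-(\Gamma_j+\Gamma_l)\<\xi_j,w_l\>.
\end{equation}
\end{lemma}

\begin{proof}
The increments of $a_j$ and $p_j$ have size $O^*(d^{-1})$. This gives the claims for $a_j$ and $\|p_j\|^2$.

Next, $\|k_j\|=O^*(d^{-1/2})$. Let $v$ be a vector of norm at most $2$ that is determined before the batch is drawn. By Jensen's inequality and $\|X\|_{\rm op}\le C\sqrt n$,
\[
\E_t\<v,k_j\>=\eta a_j\<v,g_j\>,\qquad \E_t\<v,k_j\>^2=O^*(d^{-2}).
\]
We also have $\<k_j,k_l\>=O^*(d^{-1})$. Since the indices in a batch are independent,
\[
\E_t\<k_j,k_l\>=\eta^2a_ja_l\Big[\frac dBQ_{jl}+\Big(1-\frac1B\Big)\<g_j,g_l\>\Big]=\eta\vt a_ja_lQ_{jl}+O^*(d^{-2}).
\]
Now expand
\[
\<w_j^+,w_l^+\>=\frac{\<w_j,w_l\>+\<k_j,w_l\>+\<w_j,k_l\>+\<k_j,k_l\>}{\big(1+2\<w_j,k_j\>+\|k_j\|^2\big)^{1/2}\big(1+2\<w_l,k_l\>+\|k_l\|^2\big)^{1/2}}
\]
to first order in the inner products that involve $k_j$ or $k_l$. Each of these is $O^*(d^{-1/2})$ and has second moment $O^*(d^{-2})$. This proves regularity and \eqref{eq:dw}.

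The same expansion, applied to $\<p_j^+,w_l^+\>$, shows that $\<p_j,w_l\>$ is regular, with drift
\[
a_j\<g_j,w_l\>+a_l\<g_l,p_j\>-(\widehat\Gamma_j+\Gamma_l)\<p_j,w_l\>.
\]
Subtracting this from \eqref{eq:dw} gives \eqref{eq:dxi}.
\end{proof}

The term $a_j\<g_j,w_l\>$ has disappeared from \eqref{eq:dxi}, which is why we introduced $\xi_j$. Both remaining source terms are proportional to $a_l$. The noise term can therefore dominate however small $a_l$ is.

By Lemma~\ref{lem:drift}, all the $V_j$, $Y_{jl}$ and $G_s$ are regular. We now show that each has negative drift whenever it is at least $1$.

\subsection{Alignment of the neurons}

\begin{lemma}\label{lem:align}
Let $K_1$ be large enough and $t<T$. If $V_j\ge1$, then $\D V_j\le-1$. If $Y_{jl}\ge1$, then $\D Y_{jl}\le-1$.
\end{lemma}

\begin{proof}
We repeatedly use
\begin{equation}\label{eq:dominate}
\kappa\vt\rho^2\ge\frac{K_1\tau}{2}\,\frac\rho b .
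\end{equation}
Suppose that $|a_j|\ge b$, and put $S=a_j^2+a_l^2$. Then $\max(1,|a_j|,|a_l|)\le S/b$. The terms of $\Gamma_j+\Gamma_l$ that involve $g_j,g_l$ are therefore at most $C\rho S/b$ in absolute value. By Lemma~\ref{lem:floor} and \eqref{eq:dominate},
\begin{equation}\label{eq:Gamma}
\tfrac14\kappa\vt\rho^2S\le\Gamma_j+\Gamma_l\le2L^2\vt\rho^2S .
\end{equation}
The same argument gives $\Gamma_j\ge\kappa\vt\rho^2a_j^2/4$.

\medskip\noindent{\bf Drift of $V_j$.}
Put $\hat a=(a_j^2+b^2)^{1/2}$. In both cases of its definition, $\widehat\Gamma_j\ge\kappa\vt\rho^2\hat a^2/8$. If $V_j\ge1$, then $\|p_j\|\ge b/(\sqrt2\,\hat a)$. By \eqref{eq:dp},
\[
\frac{\D V_j}{V_j}=-2\widehat\Gamma_j+\frac{2a_j\<g_j,p_j\>}{\|p_j\|^2}+\frac{2a_j\D a_j}{\hat a^2}
\le-\Big(\frac{K_1\tau}8-C\Big)\frac{\rho\,\hat a^2}{b}\le-1 .
\]

\medskip\noindent{\bf Drift of $Y_{jl}$.}
If $Y_{jl}\ge1$, then $|a_j|>b$. Write $\zeta=\zeta(a_j/b)$, which has the sign of $a_j$. We have $\|\xi_j\|\le2$ and $|P_{jl}|\le|a_l|$, and the first derivatives of $P_{jl}$ are bounded. So the terms of $\D Y_{jl}$ that come from $\D a_j$ and $\D a_l$ total at most
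\[
C\rho(1+|a_l|)\le C\rho S/b .
\]
By \eqref{eq:dxi}, the remaining term is
\[
-\zeta a_l\,\D\<\xi_j,w_l\>
=-|\zeta|\vt|a_j|a_l^2Q_{jl}-\zeta a_l^2\<g_l,\xi_j\>+(\Gamma_j+\Gamma_l)\zeta P_{jl}-(\Gamma_j+\Gamma_l)Y_{jl}.
\]
Let $E=|\zeta|\kappa\vt\rho^2|a_j|a_l^2$. The first term on the right is at most $-E$, by Lemma~\ref{lem:floor}. The second is at most $C\rho|\zeta|a_l^2\le E/2$, by \eqref{eq:dominate}. The third is at most $E/2$, by \eqref{eq:Gamma} and the definition of $P_{jl}$. Using \eqref{eq:Gamma} for the last term, we conclude that
\[
\D Y_{jl}\le-\Big(\frac{K_1\tau}8-C\Big)\frac{\rho S}{b}\le-1 .\qedhere
\]
\end{proof}

The constraint $Y_{jl}<2$ concerns weight vectors. The next lemma converts it into a statement about functions on the training set.

\begin{lemma}\label{lem:corr}
Let $t<T$ and $|a_j|\ge2b$. For $\pi\in[0,1]^m$, put $f_\pi=m^{-1}\sum_{l\le m}\pi_la_l\sigma_{w_l}$. Then
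\[
\sign(a_j)\,\<\sigma_{\xi_j},f_\pi\>_n\ge\frac{c\kappa}{m}\sum_{l\le m}\pi_l\,\frac{|a_j|a_l^2}{a_j^2+a_l^2}-C .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:data}$(c)$, replacing the empirical inner product by the population one costs at most $C\Lambda\sqrt{d/n}\le C$.

Let $x,x'$ be independent standard Gaussian vectors, and put $x_z=zx+\sqrt{1-z^2}\,x'$. Since $\E\sigma_{w_l}=0$, Gaussian interpolation gives
\[
\E[\sigma_{\xi_j}\sigma_{w_l}]=\lambda_l\<\xi_j,w_l\>,\qquad
\lambda_l=\int_0^1\E\big[\sigma'(\<\xi_j,x\>)\,\sigma'(\<w_l,x_z\>)\big]\,{\rm d}z .
\]
By {\sf A2}, Jensen's inequality and $\|\xi_j\|\le2$, we have $L^{-2}e^{-3L}\le\lambda_l\le L^2$.

Since $|a_j|\ge2b$, the constraint $Y_{jl}<2$ gives \eqref{eq:align}. Multiply that inequality by $\pi_l\lambda_l$ and average over $l$.
\end{proof}

\subsection{The restoring force at each scale}

\begin{lemma}\label{lem:scale}
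Let $K_2$ be large enough and $t<T$. If $G_s\ge1$, then $\D G_s\le-2/(sH)$.
\end{lemma}

\begin{proof}
Let $\pi_l=s^4/(s^2+a_l^2)^2$ and $F=\|f_\pi\|_n$. By the chain rule,
\begin{equation}\label{eq:dG}
\frac{sH}2\,\D G_s=\<r,f_\pi\>_n\le CF-F^2-\<f-f_\pi,f_\pi\>_n .
\end{equation}

\medskip\noindent{\bf Lower bound on $F$.}
Let $p$ be the fraction of the $m$ neurons with $|a_l|>8s$. If $s=s_*$, then $p=0$. Otherwise $4sp\le HG_{8s}<2H$. In both cases these neurons contribute at most $sp\le H/2$ to $HG_s$. The other neurons therefore contribute at least $H/2$, and each of them has $\pi_l\ge65^{-2}$. Apply Lemma~\ref{lem:corr} to the probe with $a_j=s$. Since $\|\sigma_{\xi_j}\|_n\le L$, we obtain
\begin{equation}\label{eq:F}
F\ge c\kappa H-C .
\end{equation}

\medskip\noindent{\bf Lower bound on the cross term.}
We claim that every $j\le m$ satisfies
\begin{equation}\label{eq:single}
a_j\<\sigma_{w_j},f_\pi\>_n\ge-CbF-C|a_j| .
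\end{equation}
If $|a_j|<2b$, this follows from Cauchy--Schwarz. If $|a_j|\ge2b$, then
\[
|a_j|\,\|\sigma_{w_j}-\sigma_{\xi_j}\|_n\le C|a_j|\|p_j\|\le Cb,
\]
and Lemma~\ref{lem:corr} gives $a_j\<\sigma_{\xi_j},f_\pi\>_n\ge-C|a_j|$. This proves the claim.

Note that $0\le1-\pi_j\le2a_j^2/(s^2+a_j^2)$. Using $G_s<2$, and Lemma~\ref{lem:region} for the weights above $s$, we get
\[
\frac1m\sum_{j\le m}(1-\pi_j)\le\frac{4H}s,\qquad \frac1m\sum_{j\le m}(1-\pi_j)|a_j|\le CH\ell .
\]
Multiply \eqref{eq:single} by $1-\pi_j$ and average over $j\le m$. Since $b/s\le\kappa/K_2$ and $H\ell=(\kappa H)^2/K_2$,
\begin{equation}\label{eq:cross}
\<f-f_\pi,f_\pi\>_n\ge-\frac C{K_2}\big(\kappa HF+(\kappa H)^2\big).
\end{equation}

\medskip\noindent{\bf Conclusion.}
We have $\kappa H\ge K_2$. For large $K_2$, \eqref{eq:F} thus gives $F\ge c\kappa H/2\ge cK_2/2$. Substituting \eqref{eq:cross} into \eqref{eq:dG},
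\[
\frac{sH}2\,\D G_s\le-\Big(1-\frac C{K_2}\Big)F^2\le-1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We apply the exponential drift method of \cite{Haj82}. Let $Z$ be any one of the $V_j$, $Y_{jl}$, $G_s$, and let $\lambda=d^{0.4}$. For $t<T$, \eqref{eq:regular} gives
\[
\lambda|Z^+-Z|\le1,\qquad \E_t(Z^+-Z)^2\le C'd^{-1.99}.
\]
Suppose that $Z\ge1$. Lemmas~\ref{lem:align} and~\ref{lem:scale} then give $\E_t(Z^+-Z)\le-d^{-1.02}/C'$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\E_te^{\lambda Z^+}\le e^{\lambda Z}$. If instead $Z<1$, then $e^{\lambda Z^+}\le e^{\lambda+1}$.

Since $Z(0)\le1$, it follows that for every $N$,
\[
\E\,e^{\lambda Z(N\wedge T)}\le(N+1)e^{\lambda+1},\qquad\text{and hence}\qquad
\mathbb P\big(Z(N\wedge T)\ge2\big)\le(N+1)e^{1-\lambda}.
\]
Take $N=\lfloor\exp(d^{1/3})\rfloor$. There are at most $3(m+|\mathcal S|)^2$ processes, so a union bound gives $\mathbb P(T\le N)\le1/d$. Lemma~\ref{lem:region} now proves \eqref{eq:complexity}.

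To prove \eqref{eq:gap}, put $\epsilon=\Lambda\sqrt{d/n}\,\log^3(n/d)$. Expand the square in the two risks, and apply Lemma~\ref{lem:data}$(a),(c),(d)$. Every network with $\|a\|_1/m\le\Lambda$ then satisfies
\[
|\Risk-\hRisk|\le C\epsilon\big(1+\|f\|_{L^2}+\|f\|_n\big)\le C\epsilon\Big(\sqrt{\Risk}+\sqrt{\hRisk}\Big).
\]
The last step uses the triangle inequality and $\Risk\ge\tau^2/2$. Divide by $\sqrt{\Risk}+\sqrt{\hRisk}$, and note that $d/(\vt n)=B/(\eta n)$. \qed

\subsection{Proof of Theorem \ref{thm:wide}}

Put $\ell=\log(eM)$, and end the sequence $\mathcal S$ at its first term $s_*\ge M$. Then $|\mathcal S|\le C\ell$, and $\|a\|_\infty\le s_*$ holds automatically. None of the $O^*$ bounds involves $m$ any more.

Truncation can only shorten the increment of $a_j$. Hence $a_j$ is regular with $\D a_j:=\eta^{-1}\E_t(a_j^+-a_j)$, and we still have $|\D a_j|\le L\rho$. This is the only property of $\D a_j$ used in Lemma~\ref{lem:align}.

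Truncation can also only decrease $G_s$. The equality in \eqref{eq:dG} therefore becomes an upper bound, up to an error $O^*(d^{-1})$. This error is absorbed in the last step of Lemma~\ref{lem:scale}.

The width enters in two other places: the choice of the initial probes, and the final union bound. A random initial probe fails with probability at most $2m\exp(-\sqrt d/2)$. Both steps are valid for $m\le\exp(d^{1/3})$. \qed

\section{Proof of Corollary \ref{cor:prop}}\label{app:cor}

\noindent{\bf Part $(a)$.}
Choose $\delta$ so that $\beta(1/2+\delta)<1/2$. Then $\Lambda\log^3m=o(\sqrt m)$, while $n/d\sim\alpha m$. Theorem~\ref{thm:main} applies and gives both limits. The lower bound on the train error follows from $\Risk\ge\tau^2/2$.

In the remaining parts all processes are stopped at $T$, which exceeds $N$ with probability tending to one.

\medskip\noindent{\bf Part $(b)$.}
The process $\|a\|_2^2/m$ is regular, with drift \eqref{eq:euler}. It is nonnegative and starts at or below $1/\vt$. Its martingale part over $N$ steps has variance $O^*(Nd^{-2})$. Summing its increments and dividing by $2\eta N$ gives
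\[
\frac1N\sum_{t<N}\hRisk(\theta(t))\le\frac{\|y\|_n^2}2+\frac1{2\vt\eta N}+O^*(d^{-1})+\mathcal E,\qquad \E\,\mathcal E^2=O^*(1/N).
\]
The claim follows, since eventually $N\ge1/\eta\ge d^{1-c_0}$.

\medskip\noindent{\bf Part $(c)$.}
By part $(a)$, the selected iterate $\hat t$ satisfies
\[
\sqrt{\Risk(\theta(\hat t))}\le\min_{t<N}\sqrt{\Risk(\theta(t))}+o(1).
\]
It therefore suffices to find one iterate with nearly optimal test error. We show that, on bounded time intervals, SGD follows the mean field equations used in \cite{MU25}:
\begin{equation}\label{eq:ode}
\dot A=h(v)-Ah(v^2),\qquad \dot v=A(1-v^2)\big(h'(v)-Avh'(v^2)\big),\qquad (A,v)(0)=(1,0).
\end{equation}
Here $h(\<w,w'\>)=\E\sigma_w\sigma_{w'}$ for unit vectors $w,w'$. Gaussian interpolation gives $|h|,|h'|,|h''|\le L^2$. The Hermite expansion gives $h(z)=\sum_{p\ge1}c_pz^p$ with $c_p\ge0$ and $c_1>0$. Since $\sigma$ is not linear, $c_p>0$ for some $p\ge2$.

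\medskip\noindent\emph{Convergence to \eqref{eq:ode}.}
Treat $w_0=u$ as a probe with weight $a_0=0$, and put $C_{jl}=\<w_j,w_l\>$ for $0\le j,l\le m$. Suppose that $\|a\|_\infty$ is bounded by a constant. We claim that, uniformly in $1\le j\le m$ and $0\le l\le m$,
\begin{align*}
\<r,\sigma_{w_j}\>_n&=h(C_{j0})-\frac1m\sum_{k=1}^ma_kh(C_{jk})+o(1),\\
\<g_j,w_l-C_{jl}w_j\>&=h'(C_{j0})(C_{l0}-C_{jl}C_{j0})-\frac1m\sum_{k=1}^ma_kh'(C_{jk})(C_{lk}-C_{jl}C_{jk})+o(1).
\end{align*}
The first identity is Lemma~\ref{lem:data}$(c)$. In the second, the main term is the population value, by Gaussian integration by parts. To bound the error, truncate the factor $\<w_l-C_{jl}w_j,x_i\>$ at a level $Z$. By Lemma~\ref{lem:data}$(b)$ and Cauchy--Schwarz, this costs $O((d/n+e^{-Z^2/C})^{1/2})$. For fixed $Z$, the truncated averages converge uniformly by the proof of Lemma~\ref{lem:data}$(c)$. Letting $Z\to\infty$ proves the claim.

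By \eqref{eq:dw},
\[
\D C_{jl}=a_j\<g_j,w_l-C_{jl}w_j\>+a_l\<g_l,w_j-C_{jl}w_l\>+O(\vt),
\]
and $\vt\to0$. The drift of $(a_j,C_{jl})$ is thus, up to $o(1)$, an explicit vector field. On bounded sets this field is Lipschitz in the supremum norm, uniformly in $m$. Direct substitution shows that
\[
a_j=A,\qquad C_{j0}=v,\qquad C_{jl}=v^2\quad(1\le j\ne l\le m)
\]
solves the associated differential equation up to $O(1/m)$.

The initial conditions agree up to $o(1)$. Fix $S>0$. Over $S/\eta$ steps, each martingale part has variance $O^*(1/d)$. By Doob's inequality and a union bound over $O(m^2)$ processes, all of them are $o(1)$. Apply the discrete Gronwall inequality, stopping when the distance between the two trajectories first reaches one. It shows that this distance remains $o(1)$ up to time $S$.

The test error is a Lipschitz function of the same variables, uniformly in $m$. Hence
\[
\Risk\big(\theta(\lfloor S/\eta\rfloor)\big)\to\frac{\tau^2}2+e\big(A(S),v(S)\big),\qquad
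e(A,v):=\tfrac12\big(h(1)-2Ah(v)+A^2h(v^2)\big).
\]

\medskip\noindent\emph{Long-time behavior of \eqref{eq:ode}.}
For $0<v\le1$, put
\[
A_1(v)=\frac{h(v)}{h(v^2)},\qquad A_2(v)=\frac{h'(v)}{vh'(v^2)} .
\]
These are averages of $v^{-p}$ with weights proportional to $c_pv^{2p}$ and $pc_pv^{2p}$, respectively. Hence $1<A_1<A_2$ on $(0,1)$. For $A>0$ and $0<v<1$, the derivative $\dot A$ has the sign of $A_1(v)-A$, and $\dot v$ has the sign of $A_2(v)-A$.

Since $A_1(v)\to\infty$ as $v\downarrow0$, there are arbitrarily small $v_0>0$ with $A_1(v_0)=\max_{[v_0,1]}A_1$. For such a $v_0$, the signs above show that the rectangle $[1,A_1(v_0)]\times[v_0,1]$ is forward invariant. Because $\dot v(0)=c_1>0$, the trajectory enters one of these rectangles.

Finally, $\dot A=-\partial_Ae$ and $\dot v=-(1-v^2)\partial_ve$. So $e$ decreases strictly away from equilibria. The only equilibrium in the rectangle is $(1,1)$, and the trajectory therefore converges to it. Since $e(1,1)=0$, letting $S\to\infty$ completes the proof. \qed

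\end{document}
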